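# A maximum principle approach to exact decentralised event detection

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines when sensors that adjust only their own amplitudes can solve the event detection linear program of a wireless sensor network exactly. For a nonnegative positive definite influence matrix, the fixed point of decentralised linear programming (DLP) is optimal for all feasible data if and only if the *inverse* matrix is a diagonally dominant M-matrix. In general position, no other memoryless protocol does better. Our main result concerns influence laws proportional to $r^{-\alpha}e^{-r/\ell}$ in dimension $d=2$ or $3$, with events at sensor positions. DLP is exact on all well-spaced deployments if and only if $\alpha\ge(d-1)/2$. Here the spacing and $\ell$ need only exceed an absolute multiple of the near-field radius of an event, so an event may influence arbitrarily many sensors. In this regime, a quantised DLP algorithm recovers $k$ events to within a constant multiple of the noise bound $\theta$ using $O(k\log(B/\theta))$ one-bit broadcasts in the whole network, where $B$ bounds the readings. It needs synchronised phases, identifiable senders and a radio range of $\ell$ times a logarithmic factor.

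**Keywords:** wireless sensor network; decentralised optimisation; event detection; linear programming; maximum principle; inverse M-matrix.

## 1 Introduction

A wireless sensor network (WSN) can locate events by finding the nonnegative amplitudes of least total size that explain its readings. This is a linear program, and the energy needed to solve it depends on what the sensors exchange. Consensus methods circulate copies of the whole decision vector. Primal-dual methods circulate multipliers as well as amplitudes.

Yuan et al. (2015a) proposed a cheaper scheme, decentralised linear programming (DLP). Each sensor announces the smallest amplitude that explains its own reading, given the amplitudes announced by the others. Their exactness guarantee assumes a strictly diagonally dominant influence matrix, large events, and a tolerance well above the noise level. Diagonal dominance means that the *sum* of an event's influences on all other sensors is less than its influence on one sensor. It fails when influence reaches many sensors, which is when cooperation matters most.

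Other work keeps messages short by changing the objective to regularised least squares (Yuan et al., 2015b), or distributes iterative hard thresholding (Patterson et al., 2014). Locality has also been studied for smooth, equality-constrained network problems (Rebeschini and Tatikonda, 2019). These results do not say when amplitudes alone suffice to solve the linear program. We give three results on this question.

- **The exact condition.** For a nonnegative positive definite influence matrix, DLP is exact precisely when the inverse is the conductance matrix of a grounded resistor network. For matrices in general position, this condition is necessary for every memoryless protocol (Proposition 2).
- **A sharp decay threshold.** For laws proportional to $r^{-\alpha}e^{-r/\ell}$, the condition holds on all well-spaced deployments if and only if $\alpha\ge1/2$ in the plane, or $\alpha\ge1$ in space (Propositions 3 and 4). The spacing and $\ell$ must exceed an absolute multiple of the near-field radius. The required spacing does not grow with $\ell$ or with the network. Diagonal dominance has this uniformity only for $\alpha>d$.
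- **Traffic proportional to the number of events.** Under the same assumptions, a one-bit version of DLP uses a bounded number of broadcasts per event per binary digit of accuracy, down to the noise level (Proposition 5). Section 3 describes the communication model.

Several ingredients are classical. The link between maximum principles and inverse M-matrices goes back to Choquet and Deny (1956); see Dellacherie et al. (2014). The sufficiency half of Proposition 2 is the least-element argument of Cottle and Veinott (1972), used here as in the theory of complementarity problems solvable by linear programming (Mangasarian, 1976). Closure under entrywise powers is due to Chen (2007) and Dellacherie et al. (2009). In space, our Harnack argument is an analytic version of the discretisation of Brownian motion by Lyons and Sullivan (1984) and Ballmann and Ledrappier (1996).

The planar threshold needs a different argument, because the operator that inverts $r^{-1/2}e^{-r/\ell}$ is nonlocal. The main technical step is to show that its maximum principle survives sampling on an arbitrary separated set, uniformly in $\ell$.

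Section 2 gives the model and Section 3 the algorithms. Exactness is studied in Section 4 and communication in Section 5. Section 6 treats two physical examples, and Section 7 concludes. The analytic lemmas are proved in the appendices.

## 2 Problem formulation

There are $L$ sensors at distinct points $v_1,\dots,v_L$ of $\mathbb R^d$, where $d\in\{2,3\}$. The deployment is *$\delta$-separated* if $|v_i-v_j|\ge\delta$ for $i\ne j$. We keep the first and third assumptions of Yuan et al. (2015a), and replace their finite influence range by attenuation.

**(A1)** *Events are located at sensor positions. Their amplitudes form a vector $\mathbf c_0\ge\mathbf 0$ with $k$ nonzero entries.*

**(A2)** *The influence matrix $\mathbf F=(f_{ij})$ has $f_{ii}=1$ and, for $i\neq j$,*

$$f_{ij}=f(|v_i-v_j|),\qquad f(r)=(a/r)^{\alpha}e^{-r/\ell}.\tag{1}$$

*Here $a>0$ is the near-field radius, $\alpha>0$ is the spreading exponent, and $0<\ell<\infty$ is the attenuation length.*

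**(A3)** *The readings are $\mathbf b=\mathbf F\mathbf c_0+\mathbf n$, with $\|\mathbf n\|_\infty\le\theta$ for a known $\theta>0$.*

The event detection problem is

$$\begin{aligned}\min_{\mathbf c}\quad&\mathbf 1^T\mathbf c\\ \text{s.t.}\quad&\mathbf b-\theta\mathbf 1\le\mathbf F\mathbf c\le\mathbf b+\theta\mathbf 1,\qquad\mathbf c\ge\mathbf 0.\end{aligned}\tag{2}$$

We call $\mathbf b$ *feasible* if (2) has a feasible point. These are exactly the readings that (A1) and (A3) allow.

Vector inequalities are entrywise, $\succeq$ is the semidefinite order, and $\mathbf e_j$ is a coordinate vector. We write $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$ and $\mathbf Q=\mathbf F^{-1}$.

A symmetric invertible matrix is a *potential matrix* if its inverse has nonpositive off-diagonal entries and nonnegative row sums. Such an inverse is a diagonally dominant M-matrix, so every potential matrix is positive definite.

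## 3 Decentralised algorithms

The DLP update at sensor $v_i$ is

$$c_i\leftarrow\Big[b_i-\theta-\sum_{j\ne i}f_{ij}c_j\Big]^+.\tag{3}$$

Its fixed points are characterised by

$$\mathbf c\ge\mathbf 0,\qquad\mathbf F\mathbf c\ge\mathbf b-\theta\mathbf 1,\qquad(\mathbf F\mathbf c)_i=b_i-\theta\ \text{ whenever }c_i>0.\tag{4}$$

If $\mathbf F$ is positive definite, (4) has a unique solution $\mathbf c^*$, the minimiser of $\frac12\mathbf c^T\mathbf F\mathbf c-(\mathbf b-\theta\mathbf 1)^T\mathbf c$ over $\mathbf c\ge\mathbf 0$.

More generally, a *memoryless protocol* is any family of updates $c_i\leftarrow T_i(b_i,\mathbf c)$. The maps $T_i$ may depend arbitrarily on $\mathbf F$ and $\theta$. Thus a sensor may see all current amplitudes, but only its own reading. The protocol is *exact* if, for every feasible $\mathbf b$, it has a fixed point and all its fixed points solve (2).

Simultaneous updates (3) can oscillate when $\mathbf F$ has an eigenvalue above 2. We therefore compute $\mathbf c^*$ by an asynchronous, quantised version. Let $\mathcal N_i$ index the other sensors within the radio range $r_C$ of $v_i$.

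---

**Algorithm 1** One-bit DLP for sensor $v_i$

**Require:** $b_i$, $\theta$, $(f_{ij})_{j\in\mathcal N_i}$, a common positive bound $B\ge\max_jb_j+\theta$, and a number of phases $T\ge1$.

1. Set $c_i$ and the stored amplitudes of all neighbours to zero.
2. For $t=1,\dots,T$, put $\eta=2^{-t}B$ and repeat the following during phase $t$:
   - Maintain $r_i=b_i-\theta-c_i-\sum_{j\in\mathcal N_i}f_{ij}c_j$.
   - If $r_i>3\eta$, add $\eta$ to $c_i$ and broadcast "up".
   - If $r_i<\eta$ and $c_i>0$, subtract $\eta$ from $c_i$ and broadcast "down".
3. Return $c_i$.

---

Each $c_i$ remains a nonnegative multiple of $\eta$. Sensors may move in any order, provided that neighbours do not move simultaneously. Receivers must be able to identify the sender. A phase lasts until no sensor can move; Remark 3 explains how a common clock can arrange this.

The halving of steps is taken from dichotomous coordinate descent (Zakharov and Tozer, 2004). The decreasing threshold is related to homotopy methods for sparse regression (Xiao and Zhang, 2013).

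## 4 Exactness property of DLP

We first characterise exactness in terms of $\mathbf F$, and then decide which laws (1) have that property. A matrix $\mathbf F$ satisfies the *maximum principle* if, for every $h\ge0$ and $\mathbf u\in\mathbb R^L$,

$$(\mathbf F\mathbf u)_i\le h\ \text{ whenever }u_i>0\quad\Longrightarrow\quad\mathbf F\mathbf u\le h\mathbf 1.\tag{5}$$

The following lemma is standard.

**Lemma 1:** *A symmetric invertible matrix is a potential matrix if and only if it satisfies (5). If $\mathbf F\succeq\mu\mathbf I$ is a potential matrix, $\mu>0$, and $\mathbf 0\le\mathbf F\mathbf u\le h\mathbf 1$, then $\|\mathbf u\|_\infty\le h/\mu$.*

*Proof:* Let $\mathbf F$ be a potential matrix and assume the premise of (5). Split $\mathbf F\mathbf u-h\mathbf 1=\mathbf p-\mathbf q$ into positive and negative parts. Their supports are disjoint, so $\mathbf p^T\mathbf Q\mathbf q\le0$. Hence

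$$0\ge\mathbf p^T\mathbf u=\mathbf p^T\mathbf Q(\mathbf p-\mathbf q+h\mathbf 1)\ge\mathbf p^T\mathbf Q\mathbf p,$$

and $\mathbf p=\mathbf 0$.

Conversely, assume (5). If $\mathbf w$ has a strict positive maximum at $i$, then $(\mathbf Q\mathbf w)_i>0$. Otherwise (5) would fail for $\mathbf u=\mathbf Q\mathbf w$ and $h$ slightly below $w_i$. By continuity, $(\mathbf Q\mathbf w)_i\ge0$ whenever $w_i=\max_jw_j\ge0$. Taking $\mathbf w=\mathbf 1$ and $\mathbf w=-\mathbf e_j$ gives the required signs.

The last claim follows from $\mathbf u=\mathbf Q(\mathbf F\mathbf u)$, the signs of $\mathbf Q$, and $\sum_{j\ne i}|Q_{ij}|\le Q_{ii}\le1/\mu$. □

Put $\mathbf y=\mathbf Q\mathbf 1$. We say that $\mathbf F$ is in *general position* if no $y_i$ is zero and, for each $j$, the $L$ ratios $Q_{ij}/y_i$ are distinct.

**Proposition 2:** *Let $\mathbf F$ be any symmetric, nonnegative, positive definite matrix with unit diagonal.*

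(i) *DLP is exact if and only if $\mathbf F$ is a potential matrix. In that case $\mathbf F\mathbf c^*\le\mathbf F\mathbf c$ for every feasible point $\mathbf c$ of (2).*

(ii) *If $\mathbf F$ is in general position and some memoryless protocol is exact, then $\mathbf F$ is a potential matrix.*

*Proof:* *Step 1. Sufficiency in (i).* Let $\mathbf c$ be feasible. If $c_i^*>c_i$, then (4) gives $(\mathbf F\mathbf c^*)_i=b_i-\theta\le(\mathbf F\mathbf c)_i$. By (5), $\mathbf F\mathbf c^*\le\mathbf F\mathbf c\le\mathbf b+\theta\mathbf 1$, so $\mathbf c^*$ is feasible. Since $\mathbf y\ge\mathbf 0$,

$$\mathbf 1^T(\mathbf c-\mathbf c^*)=\mathbf y^T\mathbf F(\mathbf c-\mathbf c^*)\ge0.\tag{6}$$

*Step 2. Necessity in (i).* By duality, a feasible $\mathbf c$ is optimal if and only if some $\mathbf z$ satisfies

$$\begin{gathered}\mathbf F\mathbf z\le\mathbf 1,\ \text{ with equality on the support of }\mathbf c,\\ (\mathbf b-\mathbf F\mathbf c)_i=\theta\operatorname{sign}z_i\ \text{ whenever }z_i\ne0.\end{gathered}\tag{7}$$

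The same $\mathbf z$ then certifies every optimal solution.

Suppose that DLP is exact. For $\mathbf b=\mathbf F\mathbf 1+\theta\mathbf 1$ its fixed point is $\mathbf 1$. Then (7) forces $\mathbf z=\mathbf y$ and $\mathbf y\ge\mathbf 0$.

Suppose next that $Q_{ij}>0$ for some $i\ne j$. Put

$$\mathbf c=\mathbf 1-\mathbf e_j,\qquad\mathbf b=\mathbf F\mathbf c+\theta\mathbf 1-(2\theta+\varepsilon)\mathbf e_j,\qquad\varepsilon>0.$$

Then $\mathbf c$ satisfies (4) but violates the upper constraint at $j$. However,

$$\mathbf c+\varepsilon\mathbf Q\Big(\frac{Q_{jj}}{Q_{ij}}\mathbf e_i-\mathbf e_j\Big)$$

has $j$th entry zero and is feasible for small $\varepsilon$. This contradicts exactness.

*Step 3. Proof of (ii).* We use the rectangle argument of communication complexity (Yao, 1979). Fix $j$ and let $\mathbf c=\mathbf 1-\mathbf e_j$. The vectors satisfying the first line of (7) are

$$\mathbf z(t)=\mathbf y-t\mathbf Q\mathbf e_j,\qquad t\ge0.$$

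Suppose that $Q_{ij}/y_i>0$ and put $t_i=y_i/Q_{ij}$. By general position, $\mathbf z(t_i)$ vanishes in coordinate $i$ only. Define $\mathbf b^{(i)}=\mathbf F\mathbf c+\theta\operatorname{sign}\mathbf z(t_i)$, with $\operatorname{sign}0=0$.

By (7), $\mathbf c$ is optimal for $\mathbf b^{(i)}$. Any other optimum $\mathbf c'$ has $c'_j=0$ and $\mathbf F(\mathbf c'-\mathbf c)=s\mathbf e_i$ for some $s$. Then $sQ_{ji}=0$, so $\mathbf c'=\mathbf c$. Thus $\mathbf c$ is a fixed point of the exact protocol for $\mathbf b^{(i)}$.

Suppose that also $Q_{i'j}/y_{i'}>0$ with $i'\ne i$. Replace coordinate $i'$ of $\mathbf b^{(i)}$ by that of $\mathbf b^{(i')}$. Every sensor sees inputs on which it does not move, so $\mathbf c$ is still a fixed point. It is also still feasible, and hence optimal. Both constraints $i$ and $i'$ are now slack, so (7) requires $z_i(t)=z_{i'}(t)=0$ for some $t$. This contradicts general position.

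Therefore $\mathbf N=\operatorname{diag}(\mathbf y)^{-1}\mathbf Q$ has at most one positive entry in each column. Its row sums equal 1, so it has exactly one in each row and column. For some permutation matrix $\boldsymbol\Pi$, the matrix $\mathbf N\boldsymbol\Pi$ has nonpositive off-diagonal entries and positive row sums. Its inverse $\boldsymbol\Pi^T\mathbf F\operatorname{diag}(\mathbf y)$ is then nonnegative (Appendix A.I), which forces $\mathbf y>\mathbf 0$. Since $Q_{jj}>0$, the positive entries of $\mathbf N$ are its diagonal entries. Hence $\mathbf F$ is a potential matrix. □

The next two propositions are the main result.

**Proposition 3:** *There are absolute constants $\kappa_2\geq1$ and $\kappa_3=15$ with the following property. Assume (A2) with $\alpha\ge(d-1)/2$. Let the deployment be $\delta$-separated, where $\kappa_da<\delta\le\ell$, and put*

$$\mu=1-(\kappa_da/\delta)^\alpha.$$

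*Then $\mathbf F$ is a potential matrix and $\mathbf F\succeq\mu\mathbf I$. For every feasible $\mathbf b$, the DLP fixed point $\mathbf c^*$ is the unique solution of (2). Under (A1) and (A3),*

$$\|\mathbf c^*-\mathbf c_0\|_\infty\le2\theta/\mu.\tag{8}$$

*Proof:* Choose units with $\delta=1$. Put $\alpha_d=(d-1)/2$, $p=\alpha/\alpha_d\ge1$ and $m=1/(p\ell)\in(0,1]$. Let $\mathbf G_t$ have diagonal entries $t$ and off-diagonal entries

$$|v_i-v_j|^{-\alpha_d}e^{-m|v_i-v_j|}.$$

Lemmas 8 and 10 show that $\mathbf G_t$ satisfies (5) for $t\ge t_d$, where $t_3=15$ and $t_2\ge1$ is an absolute constant. By Lemma 1, $\mathbf G_t$ is positive definite for all such $t$, apart from the finitely many at which it might be singular. Hence $\mathbf G_{t_d}\succeq\mathbf 0$, and $\mathbf G_t$ is a potential matrix for every $t>t_d$.

By Lemma 7, its entrywise $p$th power is also a potential matrix. After multiplication by $a^\alpha$, that power has the off-diagonal entries of $\mathbf F$ and diagonal entries $a^\alpha t^p$. Set $\kappa_d=t_d^{1/\alpha_d}$. We conclude that $\mathbf F-\nu\mathbf I$ is a potential matrix for every $\nu<\mu$. This proves the first two claims.

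By Proposition 2, $\mathbf c^*$ is optimal. By (6), it is the only optimum if $\mathbf y>\mathbf 0$. To check this, put $\mathbf F'=\mathbf F-\frac\mu2\mathbf I$, so that $\mathbf F'\mathbf y=\mathbf 1-\frac\mu2\mathbf y$. On the support of $\mathbf y\ge\mathbf 0$, this vector is bounded by some $h\in[0,1)$. By (5) for $\mathbf F'$, it is bounded by $h$ everywhere. Thus $\mathbf y>\mathbf 0$.

Finally, $\mathbf c_0$ and $\mathbf c^*$ are both feasible, so Proposition 2 gives $\mathbf 0\le\mathbf F(\mathbf c_0-\mathbf c^*)\le2\theta\mathbf 1$. Lemma 1 gives (8). □

**Remark 1:** There is no condition on the number or amplitudes of the events, and $\theta$ may equal the noise level. The matrix can be arbitrarily far from diagonal dominance. On a large planar lattice with $\alpha=1/2$ and fixed $a/\delta$, its row sums grow like $(\ell/\delta)^{3/2}$. We do not compute $\kappa_2$. For $\alpha\ge1$, a planar deployment can be viewed in $\mathbb R^3$, and the constant 15 applies.

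**Proposition 4:** *Assume (A2) with $\alpha<(d-1)/2$. For every $a$, $\ell$ and $\delta$, there is a $\delta$-separated deployment in $\mathbb R^d$ on which no memoryless protocol is exact. It can be chosen with $\mathbf F$ strictly diagonally dominant.*

*Proof:* Choose $D>\delta$ so large that every $D$-separated deployment has off-diagonal row sums at most $1/2$. This is possible because $f$ decays exponentially. For such deployments, $\frac12\mathbf I\preceq\mathbf F\preceq\frac32\mathbf I$.

For large $R$, place $v_1$ and $v_2$ at $(\pm R,0,\dots,0)$. Place the other sensors, indexed by $S$, at the points of $\{0\}\times(D\mathbb Z)^{d-1}$ within distance $\sqrt R$ of the origin. Their distances from $v_1$ lie in $[R,R+1]$, and $\mathbf F_{S1}=\mathbf F_{S2}$. Hence, for some $C>0$ independent of $R$,

$$\mathbf F_{1S}\mathbf F_{SS}^{-1}\mathbf F_{S2}\ge\tfrac23|S|\,f(R+1)^2\ge CR^{(d-1)/2-2\alpha}e^{-2R/\ell}.$$

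For large $R$ this exceeds $f_{12}=(a/2R)^\alpha e^{-2R/\ell}$. The Schur complement of $\mathbf F_{SS}$ is then a positive definite $2\times2$ matrix with a negative off-diagonal entry. Its inverse is a principal block of $\mathbf Q$, so $Q_{12}>0$.

All these properties persist, with slightly weaker constants, under small movements of the sensors. By Proposition 2(ii), it remains to show that general position is dense.

After clearing $\det\mathbf F$, the quantities $y_i$ and $y_{i'}Q_{ij}-y_iQ_{i'j}$, for $i\ne i'$, are real analytic on the connected space of deployments. None vanishes identically:

- When all sensors move far apart, $\mathbf F\to\mathbf I$. This settles $y_i$ and the case $j\in\{i,i'\}$.
- Otherwise, keep $v_i$ and $v_j$ at distance $D$ and move all other sensors far apart. The second quantity tends to $-f(D)/(1-f(D)^2)\ne0$.

Thus almost every deployment is in general position. □

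**Remark 2:** The value $(d-1)/2$ is the Ornstein–Zernike exponent familiar from killed random walks. For three collinear sensors in order, $Q_{13}$ has the sign of $f_{12}f_{23}-f_{13}$. This is positive for a Gaussian law. Gaussian influence therefore needs some restriction on the data, such as the margins imposed by Yuan et al. (2015a).

## 5 Convergence and communication cost

We now count the broadcasts of Algorithm 1. The sensors ignore influence from beyond $r_C$, but their output is compared with the solution of the untruncated problem (2).

**Proposition 5:** *Assume (A1)–(A3) and the hypotheses of Proposition 3. Let $\varepsilon=2^{-T}B$ and suppose that*

$$r_C\ge2\ell\ln\big(2^{T+3}(4\ell/\delta)^d/\mu\big).\tag{9}$$

*Let $k^*$ be the number of nonzero entries of $\mathbf c^*$. For every order of updates:*

(i) *each phase ends after at most $64k^*/\mu$ broadcasts in the whole network;*

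(ii) *each phase with $\eta\ge\theta$ ends after at most $64k/\mu$ broadcasts;*

(iii) *the output satisfies $\|\mathbf c-\mathbf c^*\|_\infty\le3\varepsilon/\mu$.*

*Proof:* *Step 1. Truncation.* Let $\tilde{\mathbf F}$ be the matrix used by the sensors and put $\mathbf E=\mathbf F-\tilde{\mathbf F}\ge\mathbf 0$. Comparison with an integral over disjoint balls of radius $\delta/2$ gives

$$\sum_je^{-|v_i-v_j|/2\ell}\le e^{1/4}d!\,(4\ell/\delta)^d\le8(4\ell/\delta)^d.$$

Since $a<\delta$, condition (9) bounds each row sum of $\mathbf E$ by $2^{-T}\mu$. Consequently

$$\tilde{\mathbf F}\succeq\tfrac\mu2\mathbf I,\qquad\mathbf 0\le\mathbf E\mathbf z\le\varepsilon\mathbf 1\quad\text{if }\mathbf 0\le\mathbf z\le B\mathbf 1.\tag{10}$$

Write $\mathbf r(\mathbf c)=\mathbf b-\theta\mathbf 1-\tilde{\mathbf F}\mathbf c$.

*Step 2. Descent.* Fix a phase with step $\eta$, and let

$$\Psi(\mathbf c)=\tfrac12\mathbf c^T\tilde{\mathbf F}\mathbf c-(\mathbf b-\theta\mathbf 1-2\eta\mathbf 1)^T\mathbf c.$$

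Its gradient is $2\eta\mathbf 1-\mathbf r(\mathbf c)$. A move changes $\Psi$ by $\pm\eta(2\eta-r_i)+\eta^2/2<-\eta^2/2$. Simultaneous moves of non-neighbours can be treated one at a time.

Take $\mathbf z=\mathbf c^*$ for (i) and $\mathbf z=\mathbf c_0$ for (ii), and let $s$ be the size of its support. In both cases $\mathbf z\le\mathbf F\mathbf z\le B\mathbf 1$. By (10), together with (4) or (A3),

$$\mathbf r(\mathbf z)\le\eta\mathbf 1,\qquad r_i(\mathbf z)\ge-2\eta\ \text{ whenever }z_i>0.$$

Thus $\nabla\Psi(\mathbf z)$ is nonnegative, and is at most $4\eta$ on the support of $\mathbf z$. For every $\mathbf c'\ge\mathbf 0$, strong convexity gives

$$\Psi(\mathbf c')-\Psi(\mathbf z)\ge-4\eta\sqrt s\,\|\mathbf c'-\mathbf z\|_2+\tfrac\mu4\|\mathbf c'-\mathbf z\|_2^2\ge-16\eta^2s/\mu.\tag{11}$$

*Step 3. The start of a phase.* The initial state $\mathbf c$ of the phase satisfies

$$\mathbf r(\mathbf c)\le6\eta\mathbf 1,\qquad r_i(\mathbf c)\ge2\eta\ \text{ whenever }c_i>0.$$

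This is the stopping condition of the preceding phase, and it also holds for $\mathbf c=\mathbf 0$ in the first phase.

Put $\mathbf u=\mathbf z-\mathbf c$. If $u_i<0$, then $c_i>0$ and $(r_i(\mathbf c)-2\eta)u_i\le0$. At most $s$ entries of $\mathbf u$ are positive. Hence

$$\begin{aligned}\Psi(\mathbf c)-\Psi(\mathbf z)&\le(\mathbf r(\mathbf c)-2\eta\mathbf 1)^T\mathbf u-\tfrac\mu4\|\mathbf u\|_2^2\\&\le4\eta\sqrt s\,\|\mathbf u\|_2-\tfrac\mu4\|\mathbf u\|_2^2\le16\eta^2s/\mu.\end{aligned}\tag{12}$$

By (11) and (12), $\Psi$ falls by at most $32\eta^2s/\mu$ during the phase. This proves (i) and (ii).

*Step 4. Accuracy.* At the end, $\mathbf r(\mathbf c)\le3\varepsilon\mathbf 1$, and $r_i(\mathbf c)\ge\varepsilon$ on the support of $\mathbf c$. In particular $\mathbf c\le B\mathbf 1$. By (10), the vector $\mathbf b-\theta\mathbf 1-\mathbf F\mathbf c$ is at most $3\varepsilon$ everywhere and is nonnegative on that support.

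Using (4), apply (5) to $\mathbf c-\mathbf c^*$ with $h=0$, and to $\mathbf c^*-\mathbf c$ with $h=3\varepsilon$. This gives $\mathbf 0\le\mathbf F(\mathbf c^*-\mathbf c)\le3\varepsilon\mathbf 1$. Lemma 1 proves (iii). □

**Corollary 6:** *In Proposition 5, let $B\ge2\theta$ and $T=\lfloor\log_2(B/\theta)\rfloor$. Algorithm 1 makes at most*

$$\frac{64}{\mu}\,k\log_2\frac B\theta$$

*broadcasts, and its output satisfies $\|\mathbf c-\mathbf c_0\|_\infty\le8\theta/\mu$. If every event has amplitude above $16\theta/\mu$, the sensors with $c_i>8\theta/\mu$ are exactly those with events.*

*Proof:* Here $\theta\le\varepsilon<2\theta$. Combine (ii), (iii) and (8). □

**Remark 3:** The broadcast count involves neither $L$ nor the number of neighbours, and the range (9) does not involve $L$. Suppose that in each time slot at least one sensor moves if any can. A common clock and an upper bound on $k$ then suffice to schedule the phases of Corollary 6. We do not count listening, synchronisation or sender addresses.

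## 6 Radiation and contaminant monitoring

Two standard laws have the form (1). In a homogeneous three-dimensional medium, the steady concentration of a diffusing contaminant with first-order decay is proportional to $e^{-r/\ell}/r$. The uncollided flux from a radioactive point source is proportional to $e^{-r/\ell}/r^2$. In both cases, $a$ is fixed by normalising the response of a sensor to an event at its own position.

On large lattices of fixed spacing, both laws lose diagonal dominance as $\ell$ grows, in the plane as well as in space. Both nevertheless fall under Proposition 3. If the spacing and $\ell$ are at least $30a$, we may take $\mu\ge1/2$. Corollary 6 then determines every amplitude to within $16\theta$ using at most $128k\log_2(B/\theta)$ broadcasts, for any such arrangement of sensors. In space, the diffusion law lies exactly at the threshold.

## 7 Conclusion

Exactness of DLP is governed by a maximum principle for the influence matrix. For attenuated power laws in dimensions two and three, this principle holds on all well-spaced deployments precisely when $\alpha\ge(d-1)/2$. Below the threshold, there are deployments on which every memoryless protocol fails. At and above it, the number of broadcasts can be bounded in terms of the events and the precision, however many sensors each event influences. We have not determined the best spacing constants, and we do not treat events away from sensor positions.

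## Appendix A

### I. Preliminary: entrywise powers

A *Z-matrix* is a square matrix with nonpositive off-diagonal entries. If a Z-matrix, or its transpose, maps some strictly positive vector to a strictly positive vector, then it has a positive diagonal, a positive determinant and a nonnegative inverse (Berman and Plemmons, 1994, Chapter 6).

The next lemma is due to Chen (2007) and Dellacherie et al. (2009). We include a proof along the lines of the latter.

**Lemma 7:** *If $\mathbf G$ is a potential matrix with positive entries and $p\ge1$, then $\mathbf H=(G_{ij}^p)$ is a potential matrix.*

*Proof:* At first, do not assume symmetry. Let $\mathbf G$ have positive entries, and let $\mathbf P=\mathbf G^{-1}$ be a Z-matrix with $\mathbf P\mathbf 1\ge\mathbf 0$. Since $\mathbf P(\mathbf G\mathbf 1)=\mathbf 1$, the matrix $\mathbf P$ has a positive diagonal and determinant. For $i\ne j$,

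$$G_{ij}=\sum_{l\ne i}\frac{-P_{il}}{P_{ii}}G_{lj}.$$

The weights are nonnegative and sum to at most 1. Jensen's inequality therefore shows that $\mathbf Y=\mathbf P\mathbf H$ is a Z-matrix. As $\mathbf G\mathbf Y=\mathbf H$, the matrix $\mathbf Y^T$ maps a positive vector to a positive vector. Hence

$$\det\mathbf H>0,\qquad\mathbf H^{-1}\mathbf 1=\mathbf Y^{-1}\mathbf P\mathbf 1\ge\mathbf 0.\tag{13}$$

Now fix $j$, let $S$ contain all other indices, and put $\mathbf D=\operatorname{diag}(\mathbf G_{Sj})$. The matrix $\mathbf G_{SS}^{-1}=\mathbf P_{SS}-\mathbf P_{Sj}\mathbf P_{jS}/P_{jj}$ is a Z-matrix, and

$$\mathbf G_{SS}^{-1}\mathbf D\mathbf 1=-\mathbf P_{Sj}/P_{jj}\ge\mathbf 0.$$

Thus (13) applies with $\mathbf D^{-1}\mathbf G_{SS}$ in place of $\mathbf G$. It gives $\det\mathbf H_{SS}>0$ and $\mathbf H_{SS}^{-1}\mathbf H_{Sj}\ge\mathbf 0$. Therefore

$$(\mathbf H^{-1})_{Sj}=-\frac{\det\mathbf H_{SS}}{\det\mathbf H}\,\mathbf H_{SS}^{-1}\mathbf H_{Sj}\le\mathbf 0.$$

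Together with (13), this proves the lemma. □

### II. The critical law in space

**Lemma 8:** *Let $v_1,\dots,v_L\in\mathbb R^3$ be 1-separated, let $0<m\le1$, and put $G(r)=e^{-mr}/r$. The matrix with off-diagonal entries $G(|v_i-v_j|)$ and diagonal entries $t\ge15$ satisfies (5).*

*Proof:* *Step 1. A Harnack inequality.* Suppose that $\Delta V=m^2V$ near the closed ball $|x|\le3/4$, and that $V\le M$ on its boundary, with $M\ge0$. We claim that

$$M-V(x)\ge\tfrac9{32}\big(M-V(0)\big)\qquad\text{for }|x|=1/4.\tag{14}$$

Let $\omega$ be the multiple of $\sinh(m|x|)/|x|$ that equals 1 on the boundary. By the maximum principle for $\Delta-m^2$, the solution $M\omega-V$ is nonnegative in the ball. Since $3m/4<\pi/2$, the function $(M\omega-V)(x)\cos(mx_4)$ is nonnegative and harmonic in the four-dimensional ball of radius $3/4$. Harnack's inequality at one third of the radius gives

$$(M\omega-V)(x)\ge\frac{1-1/3}{(1+1/3)^3}(M\omega-V)(0)=\tfrac9{32}(M\omega-V)(0).$$

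Also, $\omega$ is convex in $|x|$, so $1-\omega(x)\ge\frac23(1-\omega(0))\ge0$. Adding $M$ times this inequality proves (14).

*Step 2. A bound away from the positive sources.* Let $\mathbf u$ and $h$ satisfy the premise of (5). Put

$$U(x)=\sum_ju_jG(|x-v_j|),\qquad V_j(x)=\sum_{l\ne j}u_lG(|x-v_l|),$$

omitting zero terms. The premise says that $V_j(v_j)+tu_j\le h$ whenever $u_j>0$.

Remove from $\mathbb R^3$ the open balls of radius $1/4$ around these $v_j$, and call the remaining set $\Omega$. It contains the sphere of radius $3/4$ around every sensor. On $\Omega$, the function $U$ is upper semicontinuous, equals $-\infty$ at negative sources, and tends to zero at infinity.

Suppose that $M=\sup_\Omega U>h$. The supremum is attained at a point $x$. This point is not interior to $\Omega$, since there $\Delta U(x)=m^2M>0$. So $|x-v_j|=1/4$ for some $j$ with $u_j>0$. On the sphere of radius $3/4$ around $v_j$ we have $V_j\le U\le M$. By (14),

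$$4u_j\ge u_jG(1/4)=M-V_j(x)\ge\tfrac9{32}\big(M-V_j(v_j)\big)>\tfrac9{32}tu_j.$$

This contradicts $t\ge15$. Hence $U\le h$ on $\Omega$.

*Step 3. The other sensors.* If $u_i\le0$, then $V_i\le h+\frac43|u_i|$ on the sphere of radius $3/4$ around $v_i$. The same bound holds at its centre, by the maximum principle for $\Delta-m^2$. Thus $V_i(v_i)+tu_i\le h$. □

## Appendix B

In the plane, a convolution inequality takes the place of the Harnack inequality. Conditions of the form $\rho*\rho\le A\rho$ are familiar from the theory of jump processes; see Kaleta and Sztonyk (2017). We first show that such a condition gives a maximum principle on every separated set.

**Lemma 9:** *Let $\rho>0$ and $\varphi$ be continuous functions on $\mathbb R^2$, with $\int\rho\le1$ and $\varphi\to0$ at infinity. Put $\zeta=\varphi-\rho*\varphi$. Suppose that, for some $A\ge1$,*

$$\rho*\rho\le A\rho,\qquad\rho\le\zeta\le A\rho,\qquad\rho(x)\le A\rho(x')\ \text{ if }|x-x'|\le1.\tag{15}$$

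*Then, for all 1-separated points and all $t\ge2A^6$, the matrix $(\varphi(v_i-v_j))+t\mathbf I$ satisfies (5).*

*Proof:* Put $U=\sum_ju_j\varphi(\cdot-v_j)$, and assume that $U(v_j)+tu_j\le h$ whenever $u_j>0$. It suffices to show that $U\le h$ everywhere.

Suppose instead that $U$ attains a maximum $M>h\ge0$ at $x_0$. Define

$$Z=M\Big(1-\int\rho\Big)+\rho*(M-U)+\sum_ju_j^-\zeta(\cdot-v_j).$$

All three terms are nonnegative. The second is positive, because $M-U$ tends to $M$ at infinity. The definition of $\zeta$ gives

$$M-U=Z-\sum_ju_j^+\zeta(\cdot-v_j).\tag{16}$$

It follows that $tu_j^+\le M-U(v_j)\le Z(v_j)$ for every $j$.

Applying (15) to each term of $Z$ gives

$$\rho*Z\le A^2Z,\qquad Z(x)\le A^2Z(x')\ \text{ if }|x-x'|\le1.$$

The open discs of radius $1/2$ around the sensors are disjoint and have area $\pi/4$. Evaluating (16) at $x_0$ and averaging over these discs, we obtain

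$$\begin{aligned}Z(x_0)=\sum_ju_j^+\zeta(x_0-v_j)&\le\frac At\sum_j\rho(x_0-v_j)Z(v_j)\\&\le\frac{4A^4}{\pi t}(\rho*Z)(x_0)\le\frac{4A^6}{\pi t}Z(x_0).\end{aligned}$$

This is impossible, since $Z(x_0)>0$ and $t\ge2A^6$. □

It remains to construct $\rho$ and $\varphi$ for the critical law, with a constant $A$ that does not depend on the attenuation.

**Lemma 10:** *There is an absolute constant $t_2\ge1$ with the following property. For 1-separated points in $\mathbb R^2$ and $0<m\le1$, the matrix with off-diagonal entries $|v_i-v_j|^{-1/2}e^{-m|v_i-v_j|}$ and diagonal entries $t\ge t_2$ satisfies (5).*

*Proof:* Throughout, $C$ denotes positive absolute constants, which may change from line to line.

*Step 1. The Fourier transform.* We use the Bessel integral

$$\int_0^\infty K_{1/2}(r)J_0(sr)\,r\,dr=\Gamma(\tfrac54)\Gamma(\tfrac34)\,{}_2F_1(\tfrac54,\tfrac34;1;-s^2),$$

where $K_{1/2}(r)=\sqrt{\pi/(2r)}\,e^{-r}$. Euler's transformation and integral representation give

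$${}_2F_1(\tfrac54,\tfrac34;1;-s^2)=\frac{{}_2F_1(-\frac14,\frac14;1;-s^2)}{1+s^2}=\frac{\mathbb E(1+s^2\tau)^{1/4}}{1+s^2},$$

where $\tau$ has the beta distribution with parameters $1/4$ and $3/4$ (Olver et al., 2010, Sections 10.43, 15.6 and 15.8).

By scaling, there is an absolute constant $C_0>0$ such that $G(x)=C_0|x|^{-1/2}e^{-m|x|}$ has Fourier transform $1/\psi(|\xi|^2+m^2)$, where

$$\psi(w)=\frac w{N(w)},\qquad N(w)=\mathbb E\big(m^2(1-\tau)+w\tau\big)^{1/4}.\tag{17}$$

*Step 2. A uniform resolvent bound.* In this step and the next, we also allow $m=0$. With the principal root, $N$ is analytic off $(-\infty,0]$. It extends to the closed upper half-plane, jointly continuously in $(m,w)$.

There the fourth roots in (17) have arguments between $0$ and $(\arg w)/4$. They cannot cancel, so $N\ne0$ unless $m=w=0$. By homogeneity and compactness,

$$C^{-1}(m^2+|w|)^{1/4}\le|N(w)|\le C(m^2+|w|)^{1/4}.$$

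Thus $\psi$ is jointly continuous, with $\psi(0)=0$, and $|\psi(w)|\ge|w|^{3/4}/C$ for $|w|\ge1$.

If $0<\arg w\le\pi$, then $0<\arg N(w)\le(\arg w)/4$. For negative $w$, the strict inequality holds because $m^2(1-\tau)+w\tau<0$ when $\tau$ is close to 1. Hence $\operatorname{Im}\psi(w)>0$, including on the negative axis. For $w\ge0$ we have $\psi(w)\ge0$.

So $1+\psi$ never vanishes. Compactness in $m\in[0,1]$ and the bound at infinity show that $R=1/(1+\psi)$ satisfies

$$|R(w)|\le C(1+|w|)^{-3/4},\qquad\operatorname{Im}R(-s+i0)<0\quad(s>0).\tag{18}$$

By conjugation, the bound on $|R|$ holds on the whole slit plane.

*Step 3. The averaging kernel.* Cauchy's formula on a keyhole contour and (18) give, for $n=1,2$,

$$R(w)^n=\int_0^\infty\frac{\sigma_n(s)}{w+s}\,ds,\qquad\sigma_n(s)=-\frac1\pi\operatorname{Im}\big[R(-s+i0)^n\big].$$

Here $\sigma_1>0$. Also $\sigma_2(s)=2\operatorname{Re}R(-s+i0)\,\sigma_1(s)$, so $|\sigma_2|\le C\sigma_1$.

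The planar kernel with Fourier transform $(|\xi|^2+\lambda^2)^{-1}$ is $K_0(\lambda|x|)/(2\pi)$, which is positive and radially decreasing. Therefore $R(|\xi|^2+m^2)$ is the transform of

$$g(x)=\frac1{2\pi}\int_0^\infty K_0\big(|x|\sqrt{m^2+s}\big)\sigma_1(s)\,ds.$$

This function is positive, radially decreasing and continuous away from zero. Moreover $\int g=R(m^2)\le1$.

Let $\rho=g*g$, so that $\int\rho\le1$. This kernel has the same representation with $\sigma_2$ in place of $\sigma_1$. Hence $\rho\le Cg$, and convolving with $g$ gives

$$\rho\le Cg,\qquad\rho*g\le C\rho,\qquad\rho*\rho\le C\rho.\tag{19}$$

By (18), the transform of $\rho$ is bounded by $C(1+|\xi|^2)^{-3/2}$, which is integrable. So $\rho$ is jointly continuous in $(m,x)$, tends to zero at infinity, and is uniformly bounded. It is positive for every $m\in[0,1]$. Thus

$$\rho\le C\ \text{ on }\mathbb R^2,\qquad\rho(x)\ge1/C\ \text{ for }|x|\le2.\tag{20}$$

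*Step 4. Local comparisons.* Suppose that $|x|\ge1/2$ and $|x-x'|\le1$. The set of points $x''$ with $|x''|\le|x|$ and $|x''-x|\le1/2$ contains a disc of radius $1/4$. On this disc, $g(x'')\ge g(x)$ and $\rho(x'-x'')\ge1/C$. By (19),

$$g(x)\le C(\rho*g)(x')\le C\rho(x').\tag{21}$$

Since $\rho\le Cg$, this gives $\rho(x)\le C\rho(x')$. For $|x|<1/2$, the same comparison follows from (20).

*Step 5. Removing the singularity.* Return to $m>0$. The identity $1/\psi=R+R^2+R^2/\psi$ gives

$$G=g+\rho+\rho*G.$$

Choose a continuous function $\chi$ with values in $[0,1]$, equal to 1 for $|x|\le1/2$ and to 0 for $|x|\ge1$. Put

$$\varphi=G-\chi g=(1-\chi)g+\rho+\rho*G.$$

The last expression is continuous on the whole plane and tends to zero at infinity. We have $\varphi=G$ for $|x|\ge1$. Also $\varphi(0)\le C$, because $G\le C_0|x|^{-1/2}$, $\rho\le C$ and $\int\rho\le1$. Finally,

$$\zeta=\varphi-\rho*\varphi=(1-\chi)g+\rho+\rho*(\chi g).$$

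By (19), and (21) with $x'=x$, we get $\rho\le\zeta\le C\rho$.

All conditions in (15) therefore hold with an absolute constant $A$. By Lemma 9, the matrix with off-diagonal entries $G(v_i-v_j)$ satisfies (5) whenever its common diagonal entry is at least $\varphi(0)+2A^6$. Dividing by $C_0$ proves the lemma. □
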